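# The Optimal Number of Group Tests under Edge-Faulty Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a disease spreads over a network, nearby nodes tend to share a state, and group testing can take advantage of this. We study the edge-faulty model of Nikpey, Kim, Chen, Sarkar and Saeedi Bidokhti. Each edge of a known graph survives with probability $r$, and each resulting component is defective with probability $p$. They allow $\epsilon n$ errors on average and give bounds for cycles, trees and grids, leaving open both the gap between these bounds and the case of general graphs.

We show that, for every graph, the optimal expected number of adaptive tests is $Np\log(1/p)$ up to an explicit additive term. Here $N$ is the least expected number of components that cover, on average, a $1-\epsilon/p$ fraction of the nodes. As $p\to0$ with $\epsilon/p$ fixed, this gives the exact leading constant for cycles at every $r$, and for grids and locally tree-like regular graphs at fixed $r$. For the worst tree we obtain the optimal order in all parameters simultaneously. At fixed $\epsilon/p$, it improves the earlier bound by a factor of order $\min\{1/\epsilon,1/(1-r)\}$.

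## 1 Introduction

Group testing, introduced by Dorfman [Dor43], finds the defective members of a population by testing pools. A pool tests positive exactly when it contains a defective item. If $n$ items are independently defective with a small probability $p$, then about $np\log(1/p)$ adaptive tests are necessary and sufficient. If a fraction $\eta$ of the defectives may be missed, this number shrinks by the factor $1-\eta$; see [AJS19]. Infections are rarely independent, which has motivated models based on communities [ACO21] and random contact graphs [AU21].

The closest work to ours is that of Nikpey et al. [NKC+22], whose model we use. Their main upper bound reduces testing on a tree to testing $\lceil n/l\rceil$ independent items, where
$$l=\max\left\{1,\frac{\log[1/(1-\epsilon/2)]}{2\log(1/r)}\right\}.$$
The resulting number of tests has order $np\log(1/p)\min\{1,(1-r)/\epsilon\}$. They prove similar bounds for cycles and grids. Their lower bound for trees involves only about $(1-r)n$ independent items, and under average error it is informative only when $\epsilon n<1$. They ask for this gap to be closed and for strategies on general graphs.

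Later work treats arbitrary correlation. Nikpey, Sarkar and Saeedi Bidokhti [NSS24] recover a random state vector $X$ with $O(H(X)+\mu)$ expected tests, where $\mu$ is the expected number of defectives. Their framework includes edge-faulty graphs. This guarantee concerns exact recovery, holds up to a constant factor, and never falls below the order of $\mu=np$. For exact recovery of one of $M$ candidate sets of size $k$, Vorobyev [Vor22], following [GLS22], uses $\log M+2\sqrt{k\log M}+O(k)$ tests. Non-adaptive testing has been studied under structured priors [LSS22], Markov priors [RS25] and locally clustered infections [LCZ26].

### 1.1 Our Model

Let $G=(V,E)$ have $n$ nodes. The random graph $G_r$ keeps each edge independently with probability $r\in(0,1)$. Each component of $G_r$ is independently defective with probability $p\in(0,1/4]$, and each node has the state of its component. An algorithm knows $G$, $r$ and $p$, but not $G_r$. It may be adaptive and randomized.

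As in [NKC+22], $\mathrm{CrltOPT}(G,r,p,\epsilon)$ is the least expected number of tests subject to at most $\epsilon n$ mispredicted nodes in expectation. If $\epsilon\ge p$, no tests are needed, since we can declare every node non-defective. We therefore write
$$\epsilon=\eta p,\qquad T(\eta)=\mathrm{CrltOPT}(G,r,p,\eta p),\qquad 0\le\eta\le1 .$$
We also put $q=1-r$ and $L=\log(1/p)\ge2$. Logarithms are binary, and implied constants are absolute unless a parameter is declared fixed.

### 1.2 Contributions

Consider an observer who sees $G_r$ and selects some of its components, possibly at random. Let $N(\eta)$ be the least expected number of selected components, subject to leaving out at most $\eta n$ nodes in expectation. The best rule selects the components above a size threshold, randomizing at the threshold.

Let $\kappa(x)$ be the expected number of components of $G_x$, and set
$$\Lambda=\kappa(r^2),\qquad \Delta=\min\{1/r,\ 1+|E|/n\}.$$

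**Theorem 1.1.** *For every graph $G$ and every $\eta\in[0,1]$,*
$$T(\eta)\ \ge\ p\log\frac{1-p}{p}\,N(\eta),\tag{1}$$
$$T(\eta)\ \le\ pL\,N(\eta)+O\big(np\log(L\Delta)\big)+2.\tag{2}$$
*If $\eta>0$, then also*
$$T(\eta)\ \le\ pL\,N(\eta)+O\left(\frac{p\Lambda}{\eta}\Big(L^{2/3}+\sqrt{L\log(1/r)}\Big)\right)+2.\tag{3}$$

The right side of (1) is $(1-O(p))\,pL\,N(\eta)$. So if $p\to0$ and $\log\Delta=o(L)$, then
$$T(\eta)=pL\,N(\eta)+o(npL)+O(1).$$
This covers all graphs when $r$ is fixed, and all $r$ when the average degree is bounded. Bound (3) is meant for strong correlation, where there are far fewer than $n$ components. For fixed $\eta$ and $\log(1/r)=o(L)$, it replaces $o(npL)$ by $o(\Lambda pL)$.

Section 4 gives the following consequences.

- **Cycles.** For fixed $\eta\in(0,1)$ we find the leading constant at every $r$. As $p\to0$ and $r\to1$,
$$T(\eta)=(e^{-x}+o(1))\,nqpL+O(1),\qquad\text{where }x>0\text{ solves }(1+x)e^{-x}=1-\eta .$$
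- **Trees.** For $0<\eta\le1/128$, the worst tree needs $\Theta(1+nqpL+np\min\{1,q/\eta\})$ tests.
- **Grids.** We find the leading constant at fixed $r$. For fixed $\eta>0$ and every $r$, $O(1+nq^4pL)$ tests suffice. The corresponding factor in [NKC+22] is $\min\{1,q\log(1/r)/\epsilon\}$ in place of $q^4$.

The error terms in Theorem 1.1 are additive, so it determines $T(\eta)$ up to a factor $1+o(1)$ only when the main term dominates them. Some such terms are unavoidable. Section 4.2 shows that the factor $1/\eta$ in (3) is needed, and Section 5 shows that the term $np\log\Delta$ in (2) is needed.

### 1.3 Our Methods and Ideas

Locating one defective node costs about $L$ tests. To match (1), an algorithm should pay this price once for each large defective component and almost never for a small one. It must do so without knowing the components.

We handle small components with a filter. A cheap round of random pooling clears most non-defective items. A small defective component is then usually surrounded by cleared items, so it can be discarded before it has been located. For a large component, we locate one item and find the others by searching among neighbors.

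Both steps need a sparse graph in which the components stay mostly connected. For (2), a union of spanning forests of $G$ suffices. For (3), we cannot afford even one test per defective node. We therefore group nodes into blocks that are likely to share a state, as [NKC+22] do for trees and grids. We construct such blocks for every graph, and then make the graph of blocks sparse by replacing its crowded regions with a few representative nodes.

## 2 Preliminaries and Notations

Write $\kappa=\kappa(r)$, and let $C_v$ be the component of $v$ in $G_r$. For $t\ge0$, define
$$F(t)=\mathbb E\sum_C\min\{1,t|C|\}=\sum_{v\in V}\mathbb E\min\{1/|C_v|,\,t\},$$
where $C$ ranges over the components of $G_r$. The definition of $N$ is a finite linear program in the selection probabilities, and duality gives
$$N(\eta)=\max_{t\ge0}\{F(t)-t\eta n\}.\tag{4}$$
Thus $N$ is convex, with $N(0)=\kappa$. For $0<\gamma\le\eta$, it follows that
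$$N(\eta-\gamma)\le N(\eta)+\gamma\kappa/\eta.\tag{5}$$

We start with the lower bound. As in [NKC+22], we condition on the components. We then apply the usual rate–distortion converse, weighting each component by its size.

**Lemma 2.1.** *Inequality (1) holds.*

*Proof.* Take an algorithm with at most $\eta pn$ expected errors, and condition on $G_r$ and on its random bits. The component states $X_C$ are independent Bernoulli$(p)$ variables. The possible outcome strings $\sigma$ form a prefix-free set. Hence the conditional expected number of tests is at least
$$H(\sigma)\ge\sum_C I(X_C;\sigma).$$

Let $e_C\le p$ be the least conditional error probability of a guess of $X_C$ from $\sigma$. Fano's inequality and the concavity of the binary entropy $h$ give
$$I(X_C;\sigma)\ge h(p)-h(e_C)\ge(p-e_C)\log\frac{1-p}{p}.$$

Each node of $C$ is mispredicted with conditional probability at least $e_C$, so $\mathbb E\sum_C|C|e_C\le\eta pn$. Selecting $C$ with probability $1-e_C/p$ therefore leaves out at most $\eta n$ nodes in expectation. This gives $\mathbb E\sum_C(p-e_C)\ge pN(\eta)$, and (1) follows. ∎

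For upper bounds, it is convenient to put a price on errors.

**Lemma 2.2.** *Let $A\ge0$ and $0\le\gamma\le\eta$. Suppose that for every $t>0$ some algorithm satisfies*
$$\mathbb E[\mathrm{tests}]+tL\,\mathbb E[\mathrm{errors}]\le pL\,(F(t)+t\gamma n)+A.$$
*Then $T(\eta)\le pL\,N(\eta-\gamma)+A$.*

*Proof.* There are finitely many deterministic algorithms that never repeat a test. The value $T(\eta)$ is that of a feasible linear program over their mixtures. By duality,
$$T(\eta)=\max_{t\ge0}\ \min_{\text{algorithms}}\big\{\mathbb E[\mathrm{tests}]+tL\,(\mathbb E[\mathrm{errors}]-\eta pn)\big\}.$$
The inner minimum is zero at $t=0$. For $t>0$, apply the hypothesis and (4). ∎

### 2.1 Connectivity Results

Let $d(u,v)$ be the probability that $u$ and $v$ lie in different components of $G_r$. By the union bound, $d$ satisfies the triangle inequality. The quantity
$$W=\sum_{uv\in E}d(u,v)$$
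is the expected number of edges of $G$ that join different components. The next lemma is a variant of the sampling lemma of Karger, Klein and Tarjan [KKT95], which gives $rW\le n$.

**Lemma 2.3.** $\kappa+rW\le\Lambda\le n$.

*Proof.* Adding an edge lowers the number of components by one exactly when its ends were disconnected. Differentiating in each edge probability gives
$$-\kappa'(x)=\sum_{e\in E}\Pr[\text{the ends of }e\text{ are disconnected in }G_x-e].$$
The right side is non-increasing in $x$, and it equals $W/q$ at $x=r$. Hence $\kappa(r^2)-\kappa(r)\ge(r-r^2)W/q=rW$. ∎

**Lemma 2.4.** *The nodes can be ordered as $v_1,\dots,v_n$ so that $\sum_{i<n}d(v_i,v_{i+1})\le2(\Lambda-1)$.*

*Proof.* Sample $G_r$ and take a spanning tree of each component. Join these trees into one by adding arbitrary pairs of nodes, each of which has $d$-length at most $1$. The expected total $d$-length is at most $rW+\kappa-1\le\Lambda-1$, so some tree on $V$ is this short. As in the standard tree-doubling argument, listing its nodes in depth-first order at most doubles the length. ∎

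Fix such an order, and put $x_i=\sum_{j<i}d(v_j,v_{j+1})$. For $0<a\le1$, an *$a$-interval* is a maximal nonempty set of nodes $v_i$ with a common value of $\lfloor x_i/a\rfloor$.

**Corollary 2.5.** *There are at most $1+2(\Lambda-1)/a\le2\Lambda/a$ such intervals, and each has $d$-diameter at most $a$. If $B$ is a nonempty subset of an $a$-interval, then:*

1. *$B$ meets at most $1+a$ components of $G_r$ in expectation;*
2. *$B$ contains a defective node with probability at most $(1+a)p$;*
3. *for each $v\in B$, the probability that $v$ is non-defective while $B$ contains a defective node is at most $ap$.*

*Proof.* The count and the diameter bound follow from the definition and Lemma 2.4. The number of components meeting an interval is at most one plus the number of its consecutive pairs that are disconnected. This gives item 1, and a union bound gives item 2. Subtracting $\Pr[v\text{ is defective}]=p$ gives item 3. ∎

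### 2.2 Group Testing Results

In this subsection, $J$ is a known graph on $K$ items, and $Y$ is an arbitrary fixed set of defective items. In our applications, an item is a set of nodes, and it is defective if it contains a defective node. A test on items is then a single test on their union.

We write $\operatorname{vol}(Y)$ for the sum of the $J$-degrees over $Y$, and $c(Y)$ for the number of components of $J[Y]$. Our first algorithm uses generalized binary splitting [Hwa72] with two group sizes.

**Lemma 2.6.** *For every $D\ge2$, there is an algorithm that finds $Y$ using at most*
$$L\,c(Y)+2pK+\frac{\operatorname{vol}(Y)}{D}+|Y|(\log D+3)+1$$
*tests.*

*Proof.* Initially all items are unresolved. A *step of size $2^j$* on a set tests $2^j$ of its unresolved items, or all of them if fewer remain. A negative result resolves these items. After a positive result, at most $j$ halving tests find one defective item, and only that item becomes resolved. Repeat the following until all items are resolved.

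1. Make a step of size $2^{\lfloor L\rfloor}$ on the set of all items. If it finds a defective item, put that item in a queue.
2. While the queue is nonempty, remove an item $y$. Make steps of size $2^{\lceil\log D\rceil}$ on the neighbors of $y$ until all are resolved, adding each new defective item to the queue.

Whenever Part 2 ends, the items found form a union of components of $J[Y]$. So Part 1 has $c(Y)$ positive steps, each costing at most $L+1$ tests. It has at most $K/2^{\lfloor L\rfloor}+1\le2pK+1$ negative steps.

In Part 2, item $y$ causes at most $\deg(y)/D+1$ negative steps. There are $|Y|-c(Y)$ positive steps, each costing at most $\log D+2$ tests. Summing gives the bound. ∎

Now give each item a nonnegative weight, write $w(\cdot)$ for total weight, and define
$$\Phi(Y)=\sum_{Q\text{ a component of }J[Y]}\min\{1,w(Q)\}.$$
If $Y$ is a union of sets $Y_i$, each connected in $J$, then subadditivity gives
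$$\Phi(Y)\le\sum_i\min\{1,w(Y_i)\}.\tag{6}$$
The sets $Y_i$ may overlap. The next lemma is the filter described in Section 1.3.

**Lemma 2.7.** *For every $D\ge2$, there is a randomized algorithm that outputs a set $\hat Y\subseteq Y$ containing every component of $J[Y]$ of weight at least $1$, and that satisfies*
$$\mathbb E\big[\mathrm{tests}+L\,w(Y\setminus\hat Y)\big]\le L\,\Phi(Y)+2pK+\frac{2\operatorname{vol}(Y)}{D}+O\big(|Y|\log(DL)\big)+2 .$$

*Proof.* Let $\rho=1/(DL)$. Give each item an independent sequence of fair bits, as in tree-splitting protocols [Cap79]. At level $j$, the first $j$ bits divide the items into $2^j$ pools, some of which may be empty. The algorithm has three parts.

1. Test the single pool of level $0$. While the current level $j$ has more than $\rho2^j$ positive pools, test both children of each positive pool and move to level $j+1$. Call the items in the positive pools of the final level *candidates*.
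2. In the subgraph of $J$ induced by the candidates, keep the components of weight at least $1$.
3. Apply Lemma 2.6 to the kept items, and output the defective items found.

Let $y=|Y|$. Level $j$ has at most $\min\{2^j,y\}$ positive pools, and we continue past it only if $2^j<y/\rho$. So the number of tests in Part 1 is at most
$$1+2\sum_{j:\,2^j<y/\rho}\min\{2^j,y\}\le1+2y\big(\log(1/\rho)+3\big).$$

The final level and the labels of its positive pools depend only on the bits of the items in $Y$. Hence each non-defective item is a candidate with probability at most $\rho$.

Let $Q$ be a component of $J[Y]$. All its items are candidates, so it is kept entirely or not at all. Charge it $L$ if it is kept, and $L\,w(Q)$ otherwise. If $w(Q)\ge1$, it is always kept. If $w(Q)<1$, it can be kept only when one of its non-defective neighbors is a candidate, which has probability at most $\rho\operatorname{vol}(Q)$. In both cases, its expected charge is at most
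$$L\min\{1,w(Q)\}+\operatorname{vol}(Q)/D .$$

These charges pay for $L\,w(Y\setminus\hat Y)$ and for the first term in Lemma 2.6. Adding the other terms of that lemma and the cost of Part 1 completes the proof. ∎

## 3 Upper Bounds for General Graphs

We now choose the items and the graph $J$. The first choice uses single nodes and proves (2). The second uses blocks of nodes and proves (3).

### 3.1 An Upper Bound for Graphs with Many Components

We use the sparse connectivity certificates of Nagamochi and Ibaraki [NI92]. For $i=1,\dots,m$, let $E_i$ be the edge set of a maximal spanning forest of $G-(E_1\cup\dots\cup E_{i-1})$. Let $J=(V,E_1\cup\dots\cup E_m)$.

Call a component $C$ of $G_r$ *split* if $J[C]$ is disconnected. In that case, call the components of $J[C]$ *fragments*.

**Lemma 3.1.** *The expected number of fragments is at most $2W/m$.*

*Proof.* Let $Q$ be a fragment of $C$. Some edge of $G$ joins $Q$ to $C\setminus Q$, and this edge is not in $J$. By maximality, each of the $m$ forests connects its two ends. So at least $m$ edges of $J$ leave $Q$.

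None of these edges ends in $C\setminus Q$, so each joins two different components of $G_r$. There are $W$ such edges of $G$ in expectation, and each is counted for at most two fragments. ∎

**Theorem 3.2.** *Inequality (2) holds.*

*Proof.* Fix $t>0$, and construct $J$ with $m=\lceil L/r\rceil$. Apply Lemma 2.7 with the nodes as items, each of weight $t$, and with
$$D=\max\{2,|E(J)|/n\}\le2L\Delta .$$
Declare exactly the nodes of $\hat Y$ defective. Then $w(Y\setminus\hat Y)$ is $t$ times the number of errors.

The defective unsplit components and the defective fragments are connected in $J$, and their union is $Y$. Given $G_r$, each unsplit component or fragment is defective with probability $p$. By (6) and Lemmas 3.1 and 2.3,
$$\mathbb E\,\Phi(Y)\le p\,(F(t)+2W/m)\le p\,(F(t)+2n/L).$$
Also $K=n$, $\mathbb E|Y|=np$, and $\mathbb E\operatorname{vol}(Y)=2p|E(J)|\le2npD$. Therefore
$$\mathbb E[\mathrm{tests}]+tL\,\mathbb E[\mathrm{errors}]\le pL\,F(t)+O(np\log(L\Delta))+2 .$$
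Lemma 2.2 with $\gamma=0$ finishes the proof. ∎

### 3.2 An Upper Bound for Graphs with Few Components

We first give a simple bound that depends on $G$ only through $\Lambda$.

**Theorem 3.3.** *For every graph and every $\eta\in(0,1]$,*
$$T(\eta)\le2p\Lambda L+O\big(p+p(\Lambda-1)/\eta\big)+1 .$$

*Proof.* Take the $\eta$-intervals as items, and let $J$ be the path joining consecutive intervals. Find $Y$ by Lemma 2.6 with $D=2$. Declare a node defective exactly when its interval is defective. By Corollary 2.5, the expected number of errors is at most $\eta pn$.

The number $c(Y)$ is at most the number of maximal runs of defective nodes in $v_1,\dots,v_n$. A run starts at $v_1$ with probability $p$, and at $v_{i+1}$ with probability at most $p\,d(v_i,v_{i+1})$. Hence $\mathbb E\,c(Y)\le2p\Lambda$. For the remaining terms, use $K\le1+2(\Lambda-1)/\eta$, $\mathbb E|Y|\le2pK$ and $\operatorname{vol}(Y)\le2|Y|$. ∎

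This algorithm may pay $L$ several times for the same component. To avoid that, $J$ must follow the edges of $G$. The next lemma makes the resulting graph sparse by removing a set $U$ whose states can be predicted from a few nodes.

Given $U\subseteq V$ and $\delta\in(0,1]$, a *block* is a nonempty set $I\setminus U$, where $I$ is a $\delta$-interval. An *exit edge* is an edge of $G$ with exactly one end in $U$.

**Lemma 3.4.** *Let $k\ge1$ be an integer, and put $\delta=1/k$, $a=\delta\,2^{-k-2}$ and $D=L/(ra^2)$. There are sets $Z\subseteq U\subseteq V$, a map $z:U\to Z$ and a number $R\in[4a,\delta]$ such that:*

1. *$|Z|\le2\Lambda/L$, and $d(v,z(v))\le R$ for every $v\in U$;*
2. *there are at most $2\delta\Lambda/(rR)$ exit edges;*
3. *the number of exit edges plus the number of pairs of blocks joined by an edge of $G$ is at most $4\Lambda D$.*

*Proof.* Call the $a$-intervals *cells*. There are at most $2\Lambda/a$ cells. Each lies in one $\delta$-interval, because $\delta/a$ is an integer. Call an edge $uv$ of $G$ *short* if $d(u,v)\le a$. Two distinct cells are neighbors if a short edge joins them.

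Initially no cell is marked. While some cell has at least $L/a$ unmarked neighbors, add one of its nodes to $Z$ and mark all its neighbors. Each round marks at least $L/a$ new cells, so $|Z|\le2\Lambda/L$. At the end, every cell has fewer than $L/a$ unmarked neighbors. Also, every node of a marked cell is within distance $3a$ of $Z$.

If $Z$ is empty, take $U=\emptyset$ and $R=\delta$. Otherwise, let $z(v)$ be a node of $Z$ nearest to $v$, and put $f(v)=d(v,z(v))$. Let $b(s)$ be the number of edges of $G$ with exactly one end in $\{f\le s\}$. The triangle inequality gives
$$\int_{4a}^{\delta}b(s)\,ds\le\sum_{uv\in E}|f(u)-f(v)|\le W .$$
Since $\int_{4a}^{\delta}ds/s=k\ln2>1/(2\delta)$, some $R\in[4a,\delta]$ satisfies $R\,b(R)\le2\delta W$. This is a region-growing choice of radius, in the manner of [LR99]. Set $U=\{f\le R\}$. Item 1 holds, and item 2 follows from $W\le\Lambda/r$.

For item 3, note that $R\ge4a$, so there are at most $\Lambda/(ra)$ exit edges. There are also at most $W/a\le\Lambda/(ra)$ edges that are not short.

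All marked cells lie in $U$. A short edge between different blocks therefore joins two unmarked neighboring cells, and these cells determine the two blocks. There are at most $(2\Lambda/a)(L/a)$ such pairs of cells. The three counts add up to at most $4\Lambda D$. ∎

**Theorem 3.5.** *For every $\eta\in(0,1]$ and every integer $k\ge3/\eta$,*
$$T(\eta)\le pL\,N(\eta)+O\left(p\Lambda\Big(\frac{L}{\eta k}+k^2+k\log\frac Lr\Big)\right)+2 .$$

*Proof.* Fix $t>0$ and apply Lemma 3.4. Call the nodes of $Z$ *seeds*. We use the following algorithm.

1. The items are the blocks and the seeds. A block $B$ has weight $t|B|$, and a seed has weight $1$.
2. In $J$, join two blocks if an edge of $G$ joins them. For each exit edge $uv$ with $v\in U$, also join the block of $u$ to the seed $z(v)$.
3. Run Lemma 2.7 with the value of $D$ from Lemma 3.4.
4. Declare $v\notin U$ defective if its block is in $\hat Y$. Declare $v\in U$ defective if $z(v)\in\hat Y$. Declare all other nodes non-defective.

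*The errors.* Every defective seed belongs to $\hat Y$, since it has weight $1$. A node $v\in U$ is therefore mispredicted with probability at most $2p\,d(v,z(v))\le2\delta p$.

A node outside $U$ is a false positive with probability at most $\delta p$, by Corollary 2.5. Every false negative outside $U$ lies in a block of $Y\setminus\hat Y$. Hence
$$t\,\mathbb E[\mathrm{errors}]\le\mathbb E\,w(Y\setminus\hat Y)+2t\delta pn.\tag{7}$$

*The main term.* Call the components of $G_r[V\setminus U]$ *pieces*. For a piece $P$, let $P^*$ be the set of blocks that meet it. This set is connected in $J$. The set $Y$ is the union of the defective seeds and the sets $P^*$ over defective pieces $P$. We bound $\Phi(Y)$ through (6), distinguishing three types of pieces.

(i) *No surviving exit edge touches $P$.* Then $P$ is a component of $G_r$, and
$$\min\{1,w(P^*)\}\le\min\{1,t|P|\}+t\sum_{B\in P^*}|B\setminus P| .$$
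If a block $B$ meets $c_B$ components $C$ of $G_r$, then the sum of $|B\setminus C|$ over these components is $(c_B-1)|B|$. By Corollary 2.5, its expectation is at most $\delta|B|$. So the defective pieces of this type contribute at most $p(F(t)+t\delta n)$ in expectation.

(ii) *Some surviving exit edge $uv$, with $u\in P$, has $v$ connected to $z(v)$ in $G_r$.* If $P$ is defective, then so is $z(v)$, and $P^*$ is adjacent to $z(v)$ in $J$. Merge each defective seed with all such sets $P^*$ attached to it. This gives one connected set per defective seed. The seeds and these pieces together contribute at most $p|Z|\le2p\Lambda/L$ in expectation.

(iii) *All remaining pieces.* Each has a surviving exit edge $uv$ whose end $v\in U$ is not connected to $z(v)$, and different pieces have different exit edges. Conditioning an edge to survive can only help connectivity. A given exit edge thus has this property with probability at most $r\,d(v,z(v))\le rR$. By Lemma 3.4, there are at most $2\delta\Lambda$ such pieces in expectation. The defective ones contribute at most $2p\delta\Lambda$.

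Altogether,
$$\mathbb E\,\Phi(Y)\le p\,\big(F(t)+t\delta n+2\Lambda/L+2\delta\Lambda\big).\tag{8}$$

*The other terms.* There are $K\le2k\Lambda+2\Lambda/L\le3k\Lambda$ items, and each is defective with probability at most $2p$. The graph $J$ has at most $4\Lambda D$ edges. Therefore
$$\mathbb E|Y|\le6pk\Lambda,\qquad \mathbb E\operatorname{vol}(Y)\le16p\Lambda D,\qquad \log(DL)=O\big(k+\log(L/r)\big).$$

Combining these estimates with Lemma 2.7, (7) and (8), we obtain
$$\mathbb E[\mathrm{tests}]+tL\,\mathbb E[\mathrm{errors}]\le pL\,(F(t)+3t\delta n)+O\left(p\Lambda\Big(\frac Lk+k^2+k\log\frac Lr\Big)\right)+2 .$$
Now apply Lemma 2.2 with $\gamma=3\delta\le\eta$, and then use (5) and $\kappa\le\Lambda$. ∎

*Proof of Theorem 1.1.* Only (3) remains. Put
$$\xi=L^{-1/3}+\sqrt{\log(1/r)/L},$$
so that the claimed error term is $O(p\Lambda L\xi/\eta)$.

If $\xi>\eta/3$, then $L+1/\eta=O(L\xi/\eta)$, because $L\xi\ge1$. In this case Theorem 3.3 suffices.

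Otherwise, use Theorem 3.5 with $k=\lceil1/\xi\rceil$. Then $3/\eta\le k\le2/\xi\le2L^{1/3}$, and
$$\frac Lk\le L\xi,\qquad k^2+k\log L=O(L^{2/3})=O(L\xi),\qquad k\log\frac1r\le\frac2\xi\,L\xi^2=2L\xi .$$
This proves (3). ∎

## 4 Tight Bounds for Cycles, Trees and Grids

For a cycle or a tree, we have $\Delta\le2$ and $\Lambda\le1+n(1-r^2)\le1+2nq$. We use (2) when $r\le1/2$ and (3) when $r>1/2$. Together with (1), this shows that for fixed $\eta>0$,
$$T(\eta)=pL\,N(\eta)+O\big(1+nqpL^{2/3}\big),\tag{9}$$
uniformly over all cycles and trees and over all $r$.

### 4.1 The Cycle

Let $S$ be geometric, with $\Pr[S=s]=qr^{s-1}$ for $s\ge1$. Define
$$\psi_r(\eta)=\max_{u\ge0}\big\{\mathbb E\min\{1,uqS\}-u\eta\big\}.$$

**Corollary 4.1.** *Fix $\eta\in(0,1)$. For the cycle, uniformly in $n$ and $r$,*
$$T(\eta)=\big(1+O(L^{-1/3})\big)\,\psi_r(\eta)\,nqpL+O(1).$$
*As $r\to1$, the constant $\psi_r(\eta)$ tends to $e^{-x}$, where $x>0$ solves $(1+x)e^{-x}=1-\eta$.*

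*Proof.* Each dropped edge is followed clockwise by a component whose size is distributed as $\min\{S,n\}$. Hence
$$F(t)=nq\,\mathbb E\min\{1,t\min\{S,n\}\}+r^n\min\{1,tn\}.$$
Since $nq\Pr[S>n]=nqr^n\le1$, this differs from $nq\,\mathbb E\min\{1,tS\}$ by at most $1$. Substituting $t=uq$ in (4) gives $|N(\eta)-nq\,\psi_r(\eta)|\le1$.

We have $\min\{1,y\}\ge y-y^2/4$, $\mathbb E[qS]=1$ and $\mathbb E[(qS)^2]\le2$. It follows that $\psi_r(\eta)\ge(1-\eta)^2/2$, and the first claim follows from (9).

As $r\to1$, the variable $qS$ converges in distribution to a standard exponential variable. The functions being maximized are uniformly Lipschitz, and we may restrict to $u\le1/\eta$. So $\psi_r(\eta)$ tends to
$$\max_{u>0}\{u(1-e^{-1/u})-u\eta\}.$$
Differentiation shows that this maximum is attained at $u=1/x$ and equals $e^{-x}$. ∎

### 4.2 Trees

The next theorem gives the best possible order for a bound that holds for all trees. Here $\eta$ may depend on the other parameters.

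**Theorem 4.2.** *For $0<\eta\le1/128$, the maximum of $T(\eta)$ over all trees with $n$ nodes is*
$$\Theta\big(1+nqpL+np\min\{1,q/\eta\}\big).$$

*Proof.* We prove a lower bound for each of the three terms, and then the upper bound.

*The first term.* The event that no test is made is independent of the states. On this event, the expected number of errors is at least $pn$. Its probability is therefore at most $\eta$, so $T(\eta)\ge1-\eta$.

*The second term.* On a path, $\mathbb E|C_v|\le(1+r)/q\le2/q$. Jensen's inequality gives
$$F(q)\ge\sum_v\mathbb E\,\frac1{|C_v|+1/q}\ge\frac{nq}{3}.$$
By (4), $N(\eta)\ge nq/4$. Then (1) gives $T(\eta)=\Omega(nqpL)$.

*The third term.* We may assume $q\le1/4$, since otherwise the second term dominates up to a constant. Let $j=\lceil32\eta/q\rceil$. Then
$$32\eta\le jq\le\tfrac12,\qquad 1/j\ge\min\{1,q/\eta\}/33 .$$
It suffices to prove a lower bound of order $np/j$. If $j>n/2$, the first term already gives this.

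Otherwise, attach $b=\lfloor(n-1)/j\rfloor\ge n/(2j)$ paths of $j$ nodes to a common center, and call these paths *legs*. Attach the leftover nodes to the center as leaves. Condition on the center being defective, and reveal the leftover nodes. The legs are now independent. Each is *full*, meaning that all its nodes are defective, with probability at least $r^j\ge1/2$.

Before each test, reveal one at a time the unrevealed legs that meet the pool, stopping at the first full leg. The revealed states determine the result of the test. Thus the unrevealed legs always keep their original distribution.

Each newly revealed leg is full with conditional probability at least $1/2$, and each test reveals at most one full leg. If the algorithm makes $\tau$ tests in conditional expectation, then at most $2\tau$ legs are revealed in expectation.

In an unrevealed leg, the node at depth $i$ is non-defective with probability $(1-r^i)(1-p)\in[iq/4,\,1/2]$. Any prediction for this leg therefore makes at least $j^2q/8$ errors in expectation. The center is defective with probability $p$, so
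$$p\,(b-2\tau)\,j^2q/8\le\eta pn .$$
It follows that $b-2\tau\le n/(4j)\le b/2$. Hence the algorithm makes at least $p\tau\ge np/(8j)$ tests in expectation.

*The upper bound.* Since $\Lambda-1\le2nq$ and $pL=O(1)$, Theorem 3.3 gives $O(1+nqpL+npq/\eta)$ tests. Alternatively, apply Lemma 2.6 with $J=G$ and $D=2$. Here $\mathbb E\,c(Y)\le p\kappa\le p(1+nq)$, so all states are recovered with $O(1+nqpL+np)$ expected tests. We take the better of the two algorithms. ∎

**Remark 4.3.** Suppose $1/n\le q\le\eta$ and $\eta=o(1/L)$. The tree with legs then needs $\Omega(p\Lambda/\eta)$ tests, which is much more than $pL\,N(\eta)\le pL\Lambda$. So the factor $1/\eta$ in (3) cannot be removed.

### 4.3 Grids and Regular Graphs

**Corollary 4.4.** *Fix $r$, and let $n\to\infty$ and $p\to0$. For the $\sqrt n\times\sqrt n$ grid, uniformly in $\eta\in[0,1]$,*
$$T(\eta)=(\nu(\eta)+o(1))\,npL+O(1),\qquad \nu(\eta)=\max_{t\ge0}\big\{\mathbb E\min\{1/|C_0|,t\}-t\eta\big\}.$$
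*Here $C_0$ is the component of the origin in bond percolation on $\mathbb Z^2$, and $1/\infty=0$. The constant $\nu(\eta)$ is positive exactly when $\eta<\Pr[|C_0|<\infty]$.*

*The same holds for regular graphs of fixed degree with $o(n)$ cycles of each fixed length, with the infinite regular tree in place of $\mathbb Z^2$.*

*Proof.* Replacing $|C_v|$ by $\min\{|C_v|,j\}$ changes $F(t)/n$ by at most $1/j$. The truncated size depends only on the ball of radius $j$ around $v$. For all but $o(n)$ nodes, this ball is the same as in the infinite graph. Hence $F(t)/n\to\mathbb E\min\{1/|C_0|,t\}$ uniformly in $t$.

Now apply (4), (1) and (2), noting that $\Delta$ is bounded. The limiting function is concave in $t$, vanishes at $0$, and has slope $\Pr[|C_0|<\infty]$ there. This gives the criterion for positivity. ∎

**Corollary 4.5.** *Fix $\eta>0$. For the grid and every $r$, we have $T(\eta)=O(1+nq^4pL)$.*

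*Proof.* By Theorem 3.3, it suffices to show that $\Lambda=O(1+nq^4)$. This is immediate if $q>1/12$. Otherwise we use a Peierls count.

An edge is absent from $G_{r^2}$ with probability at most $2q$. The number of components is at most one plus the number of minimal edge cuts of $G$ whose edges are all absent. Minimal cuts correspond to cycles in the planar dual. There are $O(n3^j)$ dual cycles of length $j$ that avoid the outer face, and these have $j\ge4$. There are $O(\sqrt n\,3^j)$ that pass through it, and these have $j\ge2$. Summing over $j$ gives
$$\Lambda=O(1+\sqrt n\,q^2+nq^4)=O(1+nq^4).\qquad∎$$

## 5 An Improved Lower Bound for Graphs with Many Weak Edges

When degrees are large and $r$ is small, finding the rest of a component from one of its nodes has a substantial cost. We show that the dependence on $\Delta$ in (2) has the right order.

**Theorem 5.1.** *Let $G$ consist of $n/m$ disjoint cliques of size $m$, where $m$ exceeds a suitable absolute constant. Let $r=1/m$ and $p\le1/m$. Then $\Delta=\Theta(m)$, and*
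$$T(0)\ge pL\,N(0)+\Omega(np\log\Delta).$$

*Proof.* We have $\Delta=(m+1)/2$. Let $X$ be the vector of states. Exact recovery requires
$$T(0)\ge H(X)=\kappa\,h(p)+I(X;G_r)\ge pL\,N(0)+I(X;G_r).$$
The mutual information is a sum over the cliques.

In one clique, consider the event that the defective nodes are exactly the two ends of a surviving edge. Its probability $\alpha$ satisfies
$$\alpha\ge\binom m2\,r(1-r)^{2(m-2)}\,p(1-p)^{m-2}\ge\frac{(m-1)p}{2e^3}.$$
If $X$ and $G_r$ were drawn independently, the same event would have probability
$$\beta=r\Pr[\text{exactly two nodes of the clique are defective}]\le r\cdot\frac{mp}{2}=\frac p2 .$$
By data processing for relative entropy, the clique contributes at least $\alpha\log(\alpha/(e\beta))=\Omega(mp\log m)$ to the mutual information. Summing over the cliques proves the claim. ∎

## 6 Conclusion

We determined the number of adaptive tests needed under the edge-faulty model on every graph, up to the additive terms in Theorem 1.1. When the main term dominates, knowing $G_r$ does not help to first order, and the answer depends only on the distribution of component sizes. This gives sharp constants for cycles, grids and locally tree-like regular graphs. We also found the optimal worst-case order for trees.

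Several questions remain open. We do not know whether the term $np\log\log(1/p)$ in (2) is necessary, or how far $L^{2/3}$ in (3) can be lowered. When $\Delta$ is a power of $1/p$, Theorem 5.1 shows that the leading term itself can change, and we have not determined it. Finally, our upper bounds concern adaptive algorithms and average error. We have not treated non-adaptive designs or the maximum-error criterion of [NKC+22].
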